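\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,euscript}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sP}{\EuScript{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{\bfseries The price of symmetry\\ for proper scoring rules}
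\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel scores stand out among proper scoring rules by having a symmetric divergence. We determine how much discrimination ability is lost by requiring symmetry, even if only up to a factor $K$. On $N$ outcomes, every such rule needs, in the worst case, at least $c_K N^{1/K}/\eps^2$ independent observations to reliably rank the true distribution ahead of a forecast that is wrong by $\eps\le 1/8$ in total variation. Power scores attain this order. For the worst-case exponential rate of the misranking probability, our bounds agree up to an absolute constant, so that $K$ of order $\log N$ is necessary and sufficient to come within a constant factor of the logarithmic score. For rules defined on all distributions on $[0,1]^m$ and errors measured in Wasserstein distance, the optimal sample size is of order $\eps^{-\max(2,m/K)}$, up to a factor $\log^2(1/\eps)$ when $K=m/2$. For every $K>m/2$, we attain the order $\eps^{-2}$ with a strictly proper rule that is translation invariant, isotropic and homogeneous, like the energy score.
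\end{abstract}

\section{Introduction}

A proper scoring rule favors the true distribution on average, but propriety says nothing about how many observations it takes for this preference to show. The Neyman--Pearson lemma singles out the logarithmic score in this respect. Nevertheless, much of forecast evaluation relies on kernel scores such as the Brier score, the continuous ranked probability score and the energy score. They are finite for discrete forecasts such as ensembles, and their divergence $d(\bbP,\bbQ)$, the expected excess penalty for issuing $\bbP$ when $\bbQ$ is true, is a squared distance.

\citet{WZ} showed that these two features leave essentially no other choice. A regular proper scoring rule whose domain contains the point masses, and whose supergradient map is weakly continuous, has a symmetric divergence only if it is strongly equivalent to a kernel score. They also showed that translation invariance, isotropy and homogeneity reduce the strictly proper kernel scores on Euclidean space to the multiples of the energy scores. This raises the question of what symmetry costs, and how much is regained by asking only that
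\begin{equation}\label{eq:Ksym}
    d(\bbP,\bbQ)\le K\, d(\bbQ,\bbP) \quad\text{for all } \bbP,\bbQ.
\end{equation}
The following example shows where the cost comes from.

\begin{example}[Brier score]\label{ex:brier}
Let $M$ be even and $\eps\le1/8$. Let $\bbG$ put probability $1/4$ on each of two outcomes and $1/(2M)$ on each of $M$ further outcomes. Obtain $\bbP$ by multiplying half of the small probabilities by $1+4\eps$ and the other half by $1-4\eps$. Obtain $\bbQ$ by moving mass $\eps\sqrt{2/M}$ between the two likely outcomes. The Brier divergence is the squared Euclidean distance, so $d(\bbP,\bbG)=d(\bbQ,\bbG)=4\eps^2/M$. The two forecasts are tied, although $\bbP$ misplaces mass $\eps$, while it takes of order $M/\eps^2$ observations to tell $\bbQ$ from $\bbG$.
\end{example}

\subsection{Symmetry in forecast evaluation}

We show that a defect of this kind is forced by Equation \ref{eq:Ksym} alone, and we find its size. On $N$ outcomes, the smallest worst-case sample size that a rule satisfying Equation \ref{eq:Ksym} can achieve is $N^{1/K}/\eps^2$, up to a factor depending only on $K$. Here the observations are iid, and $\eps\le1/8$ is the error of the forecast in total variation. The best worst-case exponential rate of the misranking probability is $\eps^2N^{-1/K}$, up to an absolute constant. The lower bounds assume no smoothness, separability or invariance of the rule.

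For rules defined on all distributions on $[0,1]^m$, with errors measured in Wasserstein distance, there is a threshold at $K=m/2$. Below it, the optimal sample size is of order $\eps^{-m/K}$. In particular, no choice of kernel removes the curse of dimensionality from kernel scores. Above it, the order $\eps^{-2}$ is attained by an explicit extension of the energy scores, which keeps their three invariance properties and whose divergence is within a factor $K$ of a squared metric.

The discrimination ability of particular rules has been examined, largely by simulation, by \citet{PinsonTastu}, \citet{ZielBerk}, \citet{Wheatcroft} and \citet{Marcotte}, and \citet{Kunkel} derive minimax rates of estimation in the divergences of the energy and Fourier scores. Two results are closest to ours. \citet{Vayer} show that a bounded kernel can control the Wasserstein distance on a cube only with a H\"older exponent that deteriorates with the dimension, which concerns the case $K=1$. \citet{Beretta} find the sharp Pinsker inequality for power scores. Both compare a divergence of a given form with a distance. Our lower bounds concern the ranking itself, which is unaffected by rescaling the rule, and they cover all rules that satisfy Equation \ref{eq:Ksym}.

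\subsection{Structure of the paper}

Section \ref{sec:def} defines the classes of rules and two measures of discrimination ability. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:families} the families of rules that attain them. Section \ref{sec:limits} lists what remains open. Proofs are collected in the appendix.

\section{Scoring Rules of Bounded Asymmetry}\label{sec:def}

Let $\cY$ be a separable metric space and $\sP$ a convex set of Borel probability measures on $\cY$ that contains all point masses $\delta_y$. We write $W$ for the Wasserstein distance of order one, $\TV(\bbP,\bbQ)=\sup_A|\bbP(A)-\bbQ(A)|$ for the total variation distance, and $\KL$ for the Kullback--Leibler divergence. A finite outcome space carries the discrete metric, so that $W=\TV$.

\subsection{Definition}

For a scoring rule $S:\sP\times\cY\to\bbR$, let $S(\bbP,\bbQ)=\int S(\bbP,y)\D\bbQ(y)$. Its entropy and divergence are
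\[
H(\bbQ)=S(\bbQ,\bbQ)\qquad\text{and}\qquad d(\bbP,\bbQ)=S(\bbP,\bbQ)-H(\bbQ).
\]
The rule is proper if $d\ge0$, and strictly proper if, in addition, $d$ vanishes only on the diagonal. For a proper rule, $H$ is concave and hence $d$ is convex in its second argument \citep{GneitingRaftery}.

\begin{definition}\label{def:K}
Let $K\in[1,\infty)$. A proper scoring rule with finite expected scores is \emph{$K$-symmetric} if Equation \ref{eq:Ksym} holds on $\sP$. It is \emph{$K$-metric} if $\varrho^2\le d\le K\varrho^2$ for some metric $\varrho$ on $\sP$.
\end{definition}

Every $K$-metric rule is $K$-symmetric. Finiteness is automatic for a rule that satisfies Equation \ref{eq:Ksym} and is regular, meaning that $H$ is finite and $S(\bbP,\bbQ)>-\infty$. Indeed, for $\bbV=(\bbP+\bbQ)/2$, regularity gives $d(\bbV,\bbP)<\infty$, whence $d(\bbP,\bbV)<\infty$ and $S(\bbP,\bbQ)<\infty$. In optimization, the reciprocal of the smallest $K$ in Equation \ref{eq:Ksym} is called the symmetry coefficient \citep{BBT}, see also \citet{Kindermann}.

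\begin{example}[Kernel scores]
A conditionally negative definite kernel $h$ yields the divergence $-\frac12\iint h\D(\bbP-\bbQ)\D(\bbP-\bbQ)$, so kernel scores are $1$-symmetric. This includes the variogram score, threshold-weighted kernel scores, and the energy score of degree $\beta\in(0,2)$, for which $h(x,y)=\|x-y\|^\beta$.
\end{example}

\subsection{Discrimination ability}

Let $Y_1,Y_2,\dots$ be iid with law $\bbQ$. The probability that the forecast $\bbP$ does at least as well as the truth on the first $n$ cases is
\[
e_n(\bbP,\bbQ)=\Pr\Big(\sum_{i=1}^n S(\bbP,Y_i)\le\sum_{i=1}^n S(\bbQ,Y_i)\Big).
\]

\begin{definition}
The \emph{sample size} $n_S(\eps)$ is the least positive integer $n_0$, possibly infinite, such that $e_n(\bbP,\bbQ)\le1/4$ for all $n\ge n_0$ and all $\bbP,\bbQ\in\sP$ with $W(\bbP,\bbQ)\ge\eps$. The \emph{error exponent} $I_S(\eps)$ is the largest $I$ such that $e_n(\bbP,\bbQ)\le e^{-nI}$ for all $n\ge1$ and all such pairs.
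\end{definition}

Both quantities are the same for equivalent rules, and $n_S(\eps)\le\lceil\log 4/I_S(\eps)\rceil$. The following classical fact \citep{Chernoff,Csiszar} links them to configurations as in Example \ref{ex:brier}.

\begin{lemma}\label{lem:chernoff}
Suppose that $S$ is proper and that $Z=S(\bbP,\cdot)-S(\bbQ,\cdot)$ is bounded. Then $-\frac1n\log e_n(\bbP,\bbQ)$ is bounded below by, and converges to,
\[
\inf\Big\{\KL(\bbG\|\bbQ):\ \bbG\text{ a probability measure with }\textstyle\int Z\D\bbG\le0\Big\}.
\]
\end{lemma}

\begin{example}[Logarithmic score]\label{ex:log}
On a finite outcome space, Markov's inequality gives $e_n(\bbP,\bbQ)\le(\sum_y\sqrt{p(y)q(y)})^n\le(1-\TV(\bbP,\bbQ)^2)^{n/2}$ for the logarithmic score. Hence its error exponent is at least $\eps^2/2$, whatever the number of outcomes. It does not satisfy Equation \ref{eq:Ksym} for any $K$.
\end{example}

\section{Lower Bounds}\label{sec:lower}

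\subsection{Finite outcome spaces}

Our main result states that every $K$-symmetric rule fails to prefer some nearly perfect forecast to a clearly wrong one, even with unlimited data.

\begin{theorem}\label{thm:exponent}
There is an absolute constant $C$ with the following property. Let $\cY$ have $N\ge2$ elements, let $S$ be $K$-symmetric, and let $0<\eps\le1/8$. Then there are distributions $\bbP,\bbQ,\bbG$ with $\TV(\bbP,\bbQ)\ge\eps$ and
\begin{equation}\label{eq:triple}
\TV(\bbP,\bbG)\ge\eps,\qquad \KL(\bbG\|\bbQ)\le C\eps^2N^{-1/K},\qquad S(\bbP,\bbG)\le S(\bbQ,\bbG).
\end{equation}
Consequently, $I_S(\eps)\le C\eps^2N^{-1/K}$.
\end{theorem}

The proof gives $C=10^7$, which we have not tried to reduce. Since $C$ does not depend on $K$, a rule whose error exponent is within a fixed factor of the one in Example \ref{ex:log} must have $K$ at least of order $\log N$.

The exponent $1/K$ arises as follows. We may average $S$ over all permutations of the outcomes. If a fixed amount of mass is then spread over more and more outcomes, Equation \ref{eq:Ksym} forces the entropy to saturate: once the mass covers $k$ outcomes, at most a fraction $(2/(k+1))^{1/K}$ of the total entropy gain is still to come. Rearranging many small probabilities is therefore cheap compared with rearranging a few large ones. The main work is to find a single distribution $\bbG$ at which this comparison can be made, at the scale $\eps$ and without losing a factor that depends on $K$.

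An error exponent describes small error probabilities. The next theorem shows that the same obstruction is present at the fixed level $1/4$.

\begin{theorem}\label{thm:sample}
For every $K\ge1$ there is $c_K>0$ such that, under the assumptions of Theorem \ref{thm:exponent}, $n_S(\eps)\ge c_KN^{1/K}/\eps^2$.
\end{theorem}

\subsection{Metric outcome spaces}

Distributions supported on a finite set of points with mutual distances at least $\delta$ satisfy $W\ge\delta\,\TV$. Restricting $S$ to such distributions gives the following consequence.

\begin{corollary}\label{cor:metric}
Suppose that $\cY$ contains $N\ge2$ points with mutual distances at least $\delta\ge8\eps$. Then every $K$-symmetric rule satisfies
\[
I_S(\eps)\le C(\eps/\delta)^2N^{-1/K}\qquad\text{and}\qquad n_S(\eps)\ge c_K(\delta/\eps)^2N^{1/K}.
\]
\end{corollary}

For $\cY=[0,1]^m$ with the Euclidean metric and $\eps\le1/8$, we can use the $2^m$ vertices or a grid of mesh $8\eps$. This yields
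\begin{equation}\label{eq:cube-lower}
I_S(\eps)\le C\min\big(2^{-m/K}\eps^2,\,(8\eps)^{m/K}\big),\qquad
n_S(\eps)\ge c_K\max\big(2^{m/K}\eps^{-2},\,(8\eps)^{-m/K}\big).
\end{equation}
In particular, every kernel score needs at least $c_1(8\eps)^{-m}$ cases, even if the kernel is chosen with knowledge of $\eps$.

\section{Families of Optimal Scoring Rules}\label{sec:families}

Throughout this section, $a=1/K\in(0,1]$ and
\[
b(u,v)=\frac{v^{1+a}+au^{1+a}-(1+a)u^av}{a(1+a)},\qquad u,v\ge0.
\]
All rules below are $K$-metric. The lower bounds are therefore sharp for both classes in Definition \ref{def:K}.

\subsection{Power scores}

On a finite outcome space, the \emph{power} or \emph{Tsallis score} \citep{Basu,Dawid} is
\[
S(\bbP,y)=-\frac{p(y)^a}{a}+\frac{1}{1+a}\sum_xp(x)^{1+a},
\]
where $p$ is the probability mass function of $\bbP$. Its divergence is $\sum_xb(p(x),q(x))$, and $a=1$ gives half the Brier score.

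\begin{theorem}\label{thm:power}
On $N\ge2$ outcomes, the power score with $a=1/K$ is $K$-metric. For $0<\eps\le1/8$, it satisfies $I_S(\eps)\ge\frac12\eps^2N^{-1/K}$ and $n_S(\eps)\le3N^{1/K}/\eps^2$.
\end{theorem}

This is the easy direction. It combines the Pinsker inequality of \citet{Beretta} with a comparison to the Kullback--Leibler divergence of the kind studied by \citet{Painsky}. Together with Theorem \ref{thm:exponent}, it shows that no $K$-symmetric rule improves on the error exponent of the power score by more than an absolute constant factor.

\subsection{Power energy scores}

Let $\phi_r$ be the density of the centered normal distribution on $\bbR^m$ with covariance $r^2\mathbf I$, and write $p_r=\phi_r*\bbP$ and $q_r=\phi_r*\bbQ$. For a measurable weight function $\omega\ge0$ on $(0,\infty)$, define
\begin{equation}\label{eq:family}
D_r(\bbP,\bbQ)=r^{ma}\int_{\bbR^m}b(p_r(x),q_r(x))\D x,\qquad
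S_\omega(\bbP,y)=\int_0^\infty D_r(\bbP,\delta_y)\,\omega(r)\D r.
\end{equation}
Comparing Gaussian smoothings at all noise levels is an idea familiar from diffusion models \citep{Song}. We call the rule with $\omega(r)=r^{\beta-1}$ the \emph{power energy score} $S_{K,\beta}$.

\begin{theorem}\label{thm:family}
Let $K\ge1$, $\beta\in(0,2)$ and $\kappa=m/K+\beta$.
\begin{enumerate}
\item On the distributions on $\bbR^m$ with a finite moment of order $\beta$, the rule $S_{K,\beta}$ is strictly proper, $K$-metric, translation invariant, isotropic and homogeneous of degree $\beta$. The rule $S_{1,\beta}$ is a positive multiple of the energy score of degree $\beta$.
\item There is $c=c(m,K,\beta)>0$ such that the restriction $S$ of $S_{K,\beta}$ to the distributions on $[0,1]^m$ satisfies, for $0<\eps\le1/8$,
\[
I_S(\eps)\ge c\,\eps^{\max(2,\kappa)}\ \text{ if }\kappa\ne2,\qquad I_S(\eps)\ge c\,\eps^2/\log(1/\eps)\ \text{ if }\kappa=2.
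\]
\end{enumerate}
\end{theorem}

If $K>m/2$, any $\beta<2-m/K$ gives a single rule with $n_S(\eps)$ of order $\eps^{-2}$ for all $\eps\le 1/8$. Thus the energy scores cease to be unique as soon as $K>1$, and for large $K$ their competitors are far more discriminating in the worst case.

\begin{example}[Energy score]
For $m\ge2$, the error exponent of the energy score on $[0,1]^m$ is of exact order $\eps^{m+\beta}$ as $\eps\to0$. Theorem \ref{thm:family} gives one inequality. For the other, take a grid of mesh $2\eps$, two grid points $z,z'$ with $\|z-z'\|\ge1/2$, and $J\ge c\eps^{-m}$ disjoint pairs $(x_i,x_i')$ of neighbors among the other grid points. Let $\bbG=\frac14(\delta_z+\delta_{z'})+\frac1{2J}\sum_i\delta_{x_i}$, and define $\bbP$ likewise with $x_i'$ in place of $x_i$. Swapping the labels within each pair at random removes the cross terms of the quadratic form $d$ in expectation, so some labeling has $d(\bbP,\bbG)\le(2\eps)^\beta/(4J)$. With $\eta^2=(2\eps)^\beta/J$, the forecast $\bbQ=\bbG+\eta(\delta_z-\delta_{z'})$ satisfies $d(\bbQ,\bbG)\ge d(\bbP,\bbG)$, $W(\bbP,\bbQ)\ge\eps$ and $\KL(\bbG\|\bbQ)=O(\eps^{m+\beta})$. Now apply Lemma \ref{lem:chernoff}.
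\end{example}

Below the threshold, the excess $\beta$ in the exponent can be removed by adapting the weight to $\eps$. This gives the optimal order for every $K\neq m/2$.

\begin{theorem}\label{thm:cube}
Let $\sP$ consist of all distributions on $[0,1]^m$, and let $0<\eps\le1/8$. If $K\ne m/2$, then
\[
\sup_SI_S(\eps)\asymp\eps^{\max(2,m/K)}\qquad\text{and}\qquad\inf_Sn_S(\eps)\asymp\eps^{-\max(2,m/K)},
\]
where $S$ ranges over either the $K$-symmetric or the $K$-metric rules, and the implied constants depend only on $m$ and $K$. If $K=m/2$, the same holds up to a factor $\log^2(1/\eps)$.
\end{theorem}

\section{Limitations and Extensions}\label{sec:limits}

The lower bounds are worst-case statements, and the distributions that witness them are discrete. They do not apply to rules that are defined only for Lebesgue densities, and they leave open that a kernel score performs well within a restricted model.

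Two quantitative questions remain. We have not determined whether the order $\eps^{-2}$ is attainable at $K=m/2$. Also, our constant $c_K$ tends to zero as $K$ grows, so the necessity of an asymmetry of order $\log N$ is proved for the error exponent only, and not for the sample size.

Finally, we assume that scores are evaluated exactly. For $K>1$, Equation \ref{eq:family} is an integral over $m+1$ variables, and we know of no analogue of the pairwise formula that makes the energy score easy to compute.

\begin{thebibliography}{99}\small

\bibitem[Basu et al.(1998)]{Basu} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85:549--559, 1998.

\bibitem[Bauschke et al.(2017)]{BBT} H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42:330--348, 2017.

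\bibitem[Beretta et al.(2026)]{Beretta} G. Beretta, T. Cesari and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.

\bibitem[Chernoff(1952)]{Chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Csisz\'ar(1984)]{Csiszar} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Annals of Probability}, 12:768--793, 1984.

\bibitem[Dawid(2007)]{Dawid} A. P. Dawid. The geometry of proper scoring rules. \emph{Annals of the Institute of Statistical Mathematics}, 59:77--93, 2007.

\bibitem[Forzani and Maldonado(2004)]{Forzani} L. Forzani and D. Maldonado. Properties of the solutions to the Monge--Amp\`ere equation. \emph{Nonlinear Analysis}, 57:815--829, 2004.

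\bibitem[Gneiting and Raftery(2007)]{GneitingRaftery} T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378, 2007.

\bibitem[Kindermann(2019)]{Kindermann} S. Kindermann. A note on the approximate symmetry of Bregman distances. \emph{Journal of Convex Analysis}, 26:991--999, 2019.

\bibitem[Kunkel et al.(2026)]{Kunkel} L. Kunkel, M. Trabs and T. Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.

\bibitem[Marcotte et al.(2023)]{Marcotte} \'E. Marcotte, V. Zantedeschi, A. Drouin and N. Chapados. Regions of reliability in the evaluation of multivariate probabilistic forecasts. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Painsky and Wornell(2018)]{Painsky} A. Painsky and G. W. Wornell. Bregman divergence bounds and universality properties of the logarithmic loss. arXiv:1810.07014, 2018.

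\bibitem[Pinson and Tastu(2013)]{PinsonTastu} P. Pinson and J. Tastu. Discrimination ability of the energy score. Technical report, Technical University of Denmark, 2013.

\bibitem[Song et al.(2021)]{Song} Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Vayer and Gribonval(2023)]{Vayer} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Waghmare and Ziegel(2025)]{WZ} K. Waghmare and J. Ziegel. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.

\bibitem[Weed and Bach(2019)]{WeedBach} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648, 2019.

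\bibitem[Wheatcroft(2019)]{Wheatcroft} E. Wheatcroft. Evaluating probabilistic forecasts of football matches: the case against the ranked probability score. arXiv:1908.08980, 2019.

\bibitem[Ziel and Berk(2019)]{ZielBerk} F. Ziel and K. Berk. Multivariate forecasting evaluation: on sensitive and strictly proper scoring rules. arXiv:1910.07325, 2019.

\end{thebibliography}

\appendix
\section*{Appendix}

We repeatedly use the standard inequalities $2\,\TV(\bbG,\bbQ)^2\le\KL(\bbG\|\bbQ)\le\chi^2(\bbG\|\bbQ)$, where $\chi^2(\bbG\|\bbQ)=\int(g-q)^2/q$ in terms of densities.

\section{Proofs for Section \ref{sec:def}}

\begin{proof}[Proof of Lemma \ref{lem:chernoff}]
Suppose that $e_n>0$, and let $\Pi$ be the law of $(Y_1,\dots,Y_n)$ given $\sum_iZ(Y_i)\le0$. Its marginals all equal some $\bbG$, and $\int Z\D\bbG\le0$. Relative entropy with respect to a product measure is superadditive, so $n\KL(\bbG\|\bbQ)\le\KL(\Pi\|\bbQ^n)=-\log e_n$. This is the lower bound.

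By \citet[Theorem 1]{Chernoff}, $-\frac1n\log e_n$ converges to $\sup_{\lambda\ge0}\{-\log\int e^{-\lambda Z}\D\bbQ\}$. If $\int Z\D\bbG\le0$, Jensen's inequality gives $-\log\int e^{-\lambda Z}\D\bbQ\le\lambda\int Z\D\bbG+\KL(\bbG\|\bbQ)\le\KL(\bbG\|\bbQ)$. So the limit does not exceed the infimum.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

In this section $\cY$ is finite and $S$ is $K$-symmetric. We call $S$ invariant under a group of permutations of $\cY$ if $S(\pi\bbP,\pi y)=S(\bbP,y)$ for all $\pi$ in the group, where $\pi\bbP$ is the image measure. The average $\bar S(\bbP,y)$ of $S(\pi\bbP,\pi y)$ over the group is invariant, proper and $K$-symmetric. Moreover, for all $\bbP,\bbQ,\bbG$ there is a $\pi$ in the group with
\begin{equation}\label{eq:desym}
S(\pi\bbQ,\pi\bbG)-S(\pi\bbP,\pi\bbG)\ge\bar S(\bbQ,\bbG)-\bar S(\bbP,\bbG),
\end{equation}
and $\pi$ preserves $\TV$, $\KL$ and $\chi^2$.

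We need three lemmas. Estimates like the first are known from the study of the Monge--Amp\`ere equation \citep{Forzani}.

\begin{lemma}\label{lem:growth}
For $t\in[0,1]$ and $\bbP_t=(1-t)\bbP+t\bbQ$,
\[
t^{1+K}d(\bbP,\bbQ)\le d(\bbP,\bbP_t)\le t^{1+1/K}d(\bbP,\bbQ).
\]
\end{lemma}

\begin{proof}
By propriety, $f(u)=d(\bbP,\bbP_u)$ lies above the affine function $u\mapsto S(\bbP,\bbP_u)-S(\bbP_t,\bbP_u)$ and touches it at $u=t$. As this holds for all $t\in[0,1]$, $f$ is convex and Lipschitz. Computing the slope gives, for almost every $t$,
\[
tf'(t)=d(\bbP,\bbP_t)+d(\bbP_t,\bbP)\in\big[(1+1/K)f(t),\,(1+K)f(t)\big].
\]
Hence $t^{-1-1/K}f(t)$ is nondecreasing and $t^{-1-K}f(t)$ is nonincreasing on $(0,1]$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $A=\{y_1,\dots,y_M\}\subseteq\cY$ and $\tau\in(0,1]$. Suppose that $S$ and a measure $\nu\ge0$ of mass $1-\tau$ are invariant under the permutations of $A$. Put $\bbV_k=\nu+\frac\tau k\sum_{i\le k}\delta_{y_i}$ and $h(k)=H(\bbV_k)$. Then $h(l)-h(k)=d(\bbV_l,\bbV_k)\ge0$ for $k\le l\le M$, and
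\[
h(M)-h(k)\le\Big(\frac2{k+1}\Big)^{1/K}\big(h(M)-h(1)\big).
\]
\end{lemma}

\begin{proof}
By invariance, $S(\bbV_k,\cdot)$ is constant on $\{y_1,\dots,y_k\}$ and constant on the rest of $A$. For $k<l$ this has two consequences. First, $S(\bbV_l,\bbV_k)=h(l)$, so that $d(\bbV_l,\bbV_k)=h(l)-h(k)$. Second,
\[
d(\bbV_k,\bbV_l)+d(\bbV_l,\bbV_k)=S(\bbV_k,\bbV_l)-h(k)=(1-k/l)\,\alpha_k
\]
for a number $\alpha_k\ge0$ that does not depend on $l$. Applying $K$-symmetry with $l=k+1$ and with $l=M$ gives
\[
\frac{\alpha_k}{k+1}\le(1+K)\big(h(k+1)-h(k)\big),\qquad \alpha_k\ge(1+1/K)\big(h(M)-h(k)\big).
\]
Therefore
\[
h(M)-h(k+1)\le\Big(1-\frac1{K(k+1)}\Big)\big(h(M)-h(k)\big).
\]
Iterate, and use $1-x\le e^{-x}$ and $\sum_{i=2}^k1/i\ge\log((k+1)/2)$.
\end{proof}

The third lemma turns a comparison of entropies on a parallelogram into a comparison of divergences at a single point.

\begin{lemma}\label{lem:grid}
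Let $(s,t)\mapsto\bbG_{s,t}$ be an affine map from $[-1,1]^2$ to $\sP$ such that $F(s,t)=H(\bbG_{s,t})$ is even in $s$. Suppose that $\Lambda\ge\gamma\ge0$ and
\[
F(0,t)-F(1,t)\le\gamma\ \text{ for all }t,\qquad F(0,0)-\tfrac12\big(F(0,1)+F(0,-1)\big)\ge\Lambda.
\]
For all integers $n_1,n_2\ge1$ there are $s,t\in[-1,1]$ and $s',t'\in(-1,1)$ with
\[
|s-s'|=\frac1{n_1},\qquad\frac{(t-t')^2}{1-t'^2}\le\frac9{n_2^2},
\]
such that $\bbP=\bbG_{s',t}$, $\bbQ=\bbG_{s,t'}$ and $\bbG=\bbG_{s,t}$ satisfy
\[
S(\bbQ,\bbG)-S(\bbP,\bbG)\ge\frac{\Lambda-\gamma}{n_2^2}-\frac\gamma{n_1^2}.
\]
\end{lemma}

\begin{proof}
Consider a finite grid in $[-1,1]$ that contains $-1$, $0$ and $1$. To each pair $(x',x)$ of an interior grid point $x'$ and one of its two neighbors $x$, assign the weight $w(x',x)=(1-|x'|)/(2|x-x'|)$. For any affine map $x\mapsto\bbV_x\in\sP$,
\begin{equation}\label{eq:green}
\sum_{(x',x)}w(x',x)\,d(\bbV_{x'},\bbV_x)=H(\bbV_0)-\tfrac12\big(H(\bbV_1)+H(\bbV_{-1})\big).
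\end{equation}
To see this, let $f$ be the piecewise linear interpolant of $-H(\bbV_x)$ on the grid. Since $S(\bbV_{x'},\bbV_x)$ is affine in $x$, the sum of $d(\bbV_{x'},\bbV_x)/|x-x'|$ over the two neighbors of $x'$ is the jump $J(x')$ of $f'$ at $x'$. Up to an affine function, $f(x)=\frac12\sum_{x'}J(x')|x-x'|$. Evaluating $\frac12(f(1)+f(-1))-f(0)$ yields Equation \ref{eq:green}.

For $s$, use the grid $\pm(1-j/n_1)$, $0\le j\le n_1$. The weights at a point with index $j\ge1$ equal $j/2$, and all weights sum to $n_1^2$. For $t$, use the grid $\pm(1-j^2/n_2^2)$, $0\le j\le n_2$. The neighbors $t$ of a point $t'$ with index $j\ge1$ satisfy $j/n_2^2\le|t-t'|\le3j/n_2^2$. Hence $(t-t')^2\le9(1-|t'|)/n_2^2\le9(1-t'^2)/n_2^2$. The weights at $t'$ are at most $j/2$, so all weights sum to at most $n_2^2$.

Draw $(s',s)$ and $(t',t)$ independently, with probabilities proportional to the weights. Conditioning on $t$, Equation \ref{eq:green} gives $\bbE\,d(\bbP,\bbG)\le\gamma/n_1^2$. Since $F$ is concave and even in $s$, we have $F(1,t)\le F(s,t)\le F(0,t)$, and so $F(s,0)-\frac12(F(s,1)+F(s,-1))\ge\Lambda-\gamma$ for every $s$. Conditioning on $s$, Equation \ref{eq:green} gives $\bbE\,d(\bbQ,\bbG)\ge(\Lambda-\gamma)/n_2^2$. Some realization of $d(\bbQ,\bbG)-d(\bbP,\bbG)=S(\bbQ,\bbG)-S(\bbP,\bbG)$ is at least its mean.
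\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
The bound on $I_S$ follows from Equation \ref{eq:triple} and Lemma \ref{lem:chernoff}. By Equation \ref{eq:desym}, we may assume that $S$ is invariant under all permutations of $\cY$. Put
\[
L=\lceil K\rceil+1,\qquad k=\Big\lfloor\frac N{4L2^L}\Big\rfloor,\qquad\theta=\Big(\frac2{k+1}\Big)^{1/K}.
\]
Since $8L2^L\le32(K+2)2^K\le192^K$, we have $\theta\le192N^{-1/K}$.

If $\theta>1/12$, then $N^{1/K}<2304$. Let $\bbG$ be uniform on two outcomes, and let $\bbP,\bbQ$ be the distributions $(\frac12\pm\eps,\frac12\mp\eps)$ on them, labeled so that $S(\bbP,\bbG)\le S(\bbQ,\bbG)$. Then $\KL(\bbG\|\bbQ)\le5\eps^2$, and the claim follows. From now on, $\theta\le1/12$, so in particular $k\ge1$.

\emph{Step 1: Choice of a base distribution.}
Let $M=2^Lk$ and $\tau=1/(4L-2)$, and fix $4L-2$ disjoint sets of $M$ outcomes, called cells. A \emph{block of size $l$} is a mass $\tau$ spread evenly over the first $l$ outcomes of a cell. We place one block in each cell. By invariance, the entropy then depends only on the multiset of sizes. For $0\le j\le2L$, let $\bbV_j$ consist of
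\begin{itemize}
\item $L-1$ \emph{coarse} blocks of sizes $2,4,\dots,2^{L-1}$,
\item $L-1$ \emph{fine} blocks of sizes $2k,4k,\dots,2^{L-1}k$,
\item $2L$ \emph{spare} blocks, the first $j$ of size $1$ and the others of size $M$.
\end{itemize}
Write $H_j=H(\bbV_j)$ and $\Delta_j=H_j-H_{j+1}$, which is nonnegative by Lemma \ref{lem:spread}. As $S(\bbV_0,\cdot)$ is constant on each spare cell, $d(\bbV_0,\bbV_j)=H_0-H_j$. Let $\bbV_L'$ be defined like $\bbV_L$, but with the last $L$ spare blocks of size $1$ instead of the first $L$. Then $\bbV_0+\bbV_{2L}=\bbV_L+\bbV_L'$, so Lemma \ref{lem:growth} and convexity give
\[
H_0-H_{2L}\le2^{K+1}\,d\Big(\bbV_0,\frac{\bbV_L+\bbV_L'}2\Big)\le2^L(H_0-H_L).
\]
If $\Delta_{j+1}>2\Delta_j$ held for all $j\le2L-2$, we would have $H_L-H_{2L}>2^L(H_0-H_L)$, a contradiction. So we can fix $j\le2L-2$ with
\begin{equation}\label{eq:doubling}
H_j-H_{j+2}\le3\Delta_j.
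\end{equation}

\emph{Step 2: The parallelogram.}
The distribution $\bbV_j$ has at least two spare blocks of size $M$. Count one of them as an additional fine block. Resize another to $2^L$ and count it as an additional coarse block. The coarse sizes are now $2,\dots,2^L$ and the fine sizes are $2k,\dots,2^Lk$. Define $\bbG_{s,t}$ by multiplying the probabilities in the two halves of each fine block by $1+s$ and $1-s$, and those in the two halves of each coarse block by $1+t$ and $1-t$. By invariance, $F(s,t)=H(\bbG_{s,t})$ is even in each variable.

Passing from $s=0$ to $s=1$ halves all fine sizes. Up to a permutation of the outcomes, this is the same as resizing the single block of size $2^Lk$ to $k$. Likewise, passing from $t=0$ to $t=1$ is the same as resizing the single block of size $2^L$ to $1$. Each of the two moves shifts a constant fraction of the total mass, yet each can be estimated by Lemma \ref{lem:spread} for one block.

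Let $h(l)$ be the entropy of $\bbG_{0,0}$ with the additional coarse block resized to $l$. Then $h(M)=H_j$, $h(2^L)=F(0,0)$ and $h(1)=H_{j+1}=F(0,1)$. Lemma \ref{lem:spread} and $L-1\ge K$ give $0\le H_j-F(0,0)\le\Delta_j/2$. Hence
\[
F(0,0)-F(0,1)\ge\Delta_j/2.
\]
Next, let $h_t(l)$ be the entropy of $\bbG_{0,t}$ with the additional fine block resized to $l$. Then $h_t(k)=F(1,t)$ and $h_t(M)=F(0,t)\le F(0,0)\le H_j$. Since $h_t(1)$ is concave and even in $t$, we also have $h_t(1)\ge h_1(1)=H_{j+2}$. Lemma \ref{lem:spread} and Equation \ref{eq:doubling} give
\[
F(0,t)-F(1,t)\le\theta(H_j-H_{j+2})\le3\theta\Delta_j\qquad\text{for all }t.
\]

\emph{Step 3: Conclusion.}
Apply Lemma \ref{lem:grid} with $\Lambda=\Delta_j/2$, $\gamma=3\theta\Delta_j\le\Delta_j/4$ and
\[
n_1=\Big\lfloor\frac1{8\eps}\Big\rfloor\ge\frac1{16\eps},\qquad n_2=\Big\lfloor\frac{n_1}{\sqrt{12\theta}}\Big\rfloor\ge\frac{n_1}{\sqrt{48\theta}}.
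\]
Then $(\Lambda-\gamma)/n_2^2\ge\gamma/n_1^2$, so $S(\bbP,\bbG)\le S(\bbQ,\bbG)$. The fine blocks have total mass $L\tau\in(1/4,1/3]$, and so do the coarse blocks. As they occupy different cells,
\[
\TV(\bbP,\bbQ)\ge\TV(\bbP,\bbG)=\frac{L\tau}{2n_1}\ge\eps.
\]
Finally,
\[
\KL(\bbG\|\bbQ)\le\chi^2(\bbG\|\bbQ)=L\tau\,\frac{(t-t')^2}{1-t'^2}\le\frac3{n_2^2}\le3\cdot48\cdot256\,\theta\eps^2\le10^7\eps^2N^{-1/K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The distributions $\bbP,\bbQ=(\frac12\pm\eps,\frac12\mp\eps)$ on two outcomes have $\KL(\bbP\|\bbQ)\le18\eps^2$, so
\[
e_n(\bbP,\bbQ)+e_n(\bbQ,\bbP)\ge1-\TV(\bbP^n,\bbQ^n)\ge1-3\eps\sqrt n.
\]
Thus $n_S(\eps)\ge1/(36\eps^2)$, and we may assume that $N$ exceeds any given constant depending only on $K$. We construct a pair whose score difference is small enough, relative to its standard deviation, for a normal approximation.

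\emph{Step 1: Normalization.}
Let $\bbU$ be uniform on $\cY$, and let $z$ attain $B=\max_yd(\bbU,\delta_y)$. For any $\bbP,\bbQ$ with midpoint $\bbV$, propriety and convexity give $d(\bbV,\bbP)+d(\bbV,\bbQ)\le d(\bbU,\bbP)+d(\bbU,\bbQ)\le2B$. By Lemma \ref{lem:growth},
\[
d(\bbP,\bbQ)\le2^{K+1}d(\bbP,\bbV)\le2^{K+2}KB.
\]
If $d\equiv0$, then $S(\bbP,y)=S(\delta_y,y)$ for all $\bbP$, and $n_S(\eps)=\infty$. Otherwise, rescale $S$ so that $\sup d=1$. Then $B\ge2^{-K-2}/K$.

\emph{Step 2: Choice of the pair.}
Let $k=\lfloor(N-1)/2\rfloor$, and let $A$ be a set of $2k$ outcomes other than $z$. Let $\xi$ equal $1$ on one half of $A$, $-1$ on the other half, and $0$ elsewhere. Put
\[
\bbG_{s,t}=\frac{3-t}4\,\bbU+\frac{1+t}4\,\delta_z+\frac s{2N}\sum_y\xi(y)\delta_y.
\]
Let $F(s,t)$ be the entropy of $\bbG_{s,t}$ for the average $\bar S$ of $S$ over the permutations of $A$. It is even in $s$. The divergence of $\bar S$ is at most $1$, so Lemma \ref{lem:spread} with $M=2k$ and $\tau=k/N$ gives
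\[
F(0,t)-F(1,t)\le\Big(\frac2{k+1}\Big)^{1/K}\le\gamma:=4N^{-1/K}.
\]
The distributions $\bbG_{0,t}$ are fixed by these permutations, and $\bbG_{0,-1}=\bbU$. By $K$-symmetry and Lemma \ref{lem:growth},
\[
F(0,0)-\tfrac12\big(F(0,1)+F(0,-1)\big)\ge\tfrac12d(\bbG_{0,0},\bbU)\ge\frac{4^{-K-1}B}{2K}\ge\Lambda:=\frac{2^{-3K-5}}{K^2}.
\]
Take $n_1=\lfloor1/(8\eps)\rfloor$ and $n_2=\lfloor n_1\sqrt{\Lambda/(4\gamma)}\rfloor$. Note that $n_2\to\infty$ as $N\to\infty$, uniformly in $\eps$ and $S$. For large $N$ we have $\gamma\le\Lambda/4$, and Lemma \ref{lem:grid} yields $\bbP,\bbQ,\bbG$ with
\begin{equation}\label{eq:margin}
\bar S(\bbQ,\bbG)-\bar S(\bbP,\bbG)\ge\frac{\Lambda}{4n_2^2}.
\end{equation}
Integrating $\xi$ against $\bbP-\bbQ$ shows that $\TV(\bbP,\bbQ)\ge k/(2Nn_1)\ge\eps$. Moreover, $\bbG-\bbQ=\frac{t-t'}4(\delta_z-\bbU)$, while $\bbQ$ puts mass at least $(1+t')/4$ on $z$ and at least $(1-t')/(4N)$ on every other outcome. Hence
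\[
\chi^2(\bbG\|\bbQ)\le\frac{(t-t')^2}{2(1-t'^2)}\le\frac9{n_2^2}.
\]
By Equation \ref{eq:desym}, after permuting $\bbP,\bbQ,\bbG$ we may assume that Equation \ref{eq:margin} holds for $S$ itself.

\emph{Step 3: Normal approximation.}
Let $Z=S(\bbP,\cdot)-S(\bbQ,\cdot)$, with mean $\mu=d(\bbP,\bbQ)\ge0$ and variance $\sigma^2$ under $\bbQ$. By the Cauchy--Schwarz inequality,
\[
\mu+\frac\Lambda{4n_2^2}\le\int Z\D(\bbQ-\bbG)\le\sigma\sqrt{\chi^2(\bbG\|\bbQ)}\le\frac{3\sigma}{n_2}.
\]
So $\mu\le3\sigma/n_2$ and $\sigma\ge\Lambda/(12n_2)$. As $Z(y)=d(\bbP,\delta_y)-d(\bbQ,\delta_y)\in[-1,1]$, also $\mu\le3/n_2$. For $\lambda\in(0,1]$ and $\bbV=(1-\lambda)\bbQ+\lambda\delta_y$, Lemma \ref{lem:growth} gives
\[
(1-\lambda)\mu+\lambda Z(y)=d(\bbP,\bbV)-d(\bbQ,\bbV)\ge-\lambda^{1+1/K}.
\]
Thus $-Z(y)\le\mu/\lambda+\lambda^{1/K}$. Exchanging $\bbP$ and $\bbQ$ gives $Z(y)\le K\mu/\lambda+\lambda^{1/K}$. With $\lambda=n_2^{-1/2}$, we obtain $|Z|\le\zeta:=3Kn_2^{-1/2}+n_2^{-1/(2K)}$.

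Let $n=\lfloor n_2^2/36\rfloor$, which is at least $n_2^2/49$ for large $N$. Then $\mu\sqrt n/\sigma\le1/2$ and $\sigma\sqrt n\ge\Lambda/84$. By the Berry--Esseen theorem, the distribution function of the standardized sum of the $Z(Y_i)$ differs from the standard normal distribution function $\Phi$ by at most $\bbE|Z-\mu|^3/(\sigma^3\sqrt n)\le2\zeta/(\sigma\sqrt n)$. Therefore
\[
e_n(\bbP,\bbQ)\ge\Phi(-1/2)-168\,\zeta/\Lambda>1/4
\]
for large $N$, because $\Phi(-1/2)>0.3$. It follows that $n_S(\eps)>n_2^2/49\ge c_KN^{1/K}/\eps^2$.
\end{proof}

\section{Proofs for Section \ref{sec:families}}

\begin{lemma}\label{lem:b}
Let $a=1/K$ and $\bar b(u,v)=(u^{(1+a)/2}-v^{(1+a)/2})^2/(1+a)$.
\begin{enumerate}
\item For $u,v\ge0$, $\bar b(u,v)\le b(u,v)\le K\bar b(u,v)$.
\item For $u,v\in[0,1]$, $b(u,v)\le v\log(v/u)-v+u$.
\item For probability densities $p,q$ with respect to a measure $\nu$, and $f\in L^{2/a}(\nu)$,
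\[
\Big(\int|f|\,|q-p|\D\nu\Big)^2\le2\|f\|_{2/a}^2\int b(p,q)\D\nu.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The two inequalities in part 1 rearrange to
\[
(1+a)u^av\le(1-a)v^{1+a}+2a(uv)^{(1+a)/2},\qquad 2(uv)^{(1+a)/2}\le(1-a)u^{1+a}+(1+a)u^av.
\]
Both are instances of the weighted inequality of arithmetic and geometric means. Next, Taylor's formula gives
\[
b(u,v)=(v-u)^2\int_0^1(1-t)\big((1-t)u+tv\big)^{a-1}\D t.
\]
The same expression with $a=0$ equals $v\log(v/u)-v+u$, which proves part 2. For part 3, let $t\in(0,1)$ and $w=(1-t)p+tq$. On the set where $p\ne q$, the Cauchy--Schwarz and H\"older inequalities give
\[
\Big(\int|f|\,|q-p|\D\nu\Big)^2\le\int f^2w^{1-a}\D\nu\int(q-p)^2w^{a-1}\D\nu\le\|f\|_{2/a}^2\int(q-p)^2w^{a-1}\D\nu.
\]
Now integrate against $2(1-t)\D t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Part 1 of Lemma \ref{lem:b} shows that the rule is $K$-metric. Part 2 gives $d(\bbQ,\bbG)\le\KL(\bbG\|\bbQ)$, and part 3 with $f=1$ gives $\TV^2\le N^ad/2$. If $\TV(\bbP,\bbQ)\ge\eps$ and $d(\bbP,\bbG)\le d(\bbQ,\bbG)$, then
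\[
\eps\le\TV(\bbP,\bbG)+\TV(\bbQ,\bbG)\le\sqrt{2N^a\KL(\bbG\|\bbQ)}.
\]
Lemma \ref{lem:chernoff} gives the bound on $I_S(\eps)$, and $n_S(\eps)\le2\log(4)N^a/\eps^2+1\le3N^a/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:family}]
We treat a general weight with $0<A_\omega:=\int_0^\infty\min(1,r^{-2})\omega(r)\D r<\infty$, and put $d_\omega=\int_0^\infty D_r\,\omega(r)\D r$.

\emph{Part 1.}
The function $b$ is homogeneous of degree $1+a$, and $r^mp_r,\,r^mq_r\le1$. Dropping the negative term of $b$ gives $D_r\le K$, and part 2 of Lemma \ref{lem:b} gives
\begin{equation}\label{eq:DKL}
D_r(\bbP,\bbQ)=r^{-m}\int b(r^mp_r,r^mq_r)\D x\le\KL(q_r\|p_r).
\end{equation}
In particular, $D_r(\delta_y,\delta_z)\le\min(K,\|y-z\|^2/(2r^2))$, so $d_\omega(\delta_y,\delta_z)$ is bounded on bounded sets. By part 1 of Lemma \ref{lem:b}, $\varrho^2\le d_\omega\le K\varrho^2$, where $\varrho(\bbP,\bbQ)$ is a weighted $L^2$ distance between the functions $p_r(x)^{(1+a)/2}$ and $q_r(x)^{(1+a)/2}$ of $(x,r)$. It vanishes only for $\bbP=\bbQ$, since Gaussian convolution is injective. As $b$ is convex in its second argument,
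\begin{equation}\label{eq:finite}
0\le S_\omega(\bbP,y)\le Kd_\omega(\delta_y,\bbP)\le K\int d_\omega(\delta_y,\delta_z)\D\bbP(z).
\end{equation}
Since $b(u,v)-b(u',v)$ is affine in $v$,
\[
\int b\big(p_r(x),\phi_r(x-y)\big)\D\bbQ(y)=b\big(p_r(x),q_r(x)\big)+\int b\big(q_r(x),\phi_r(x-y)\big)\D\bbQ(y).
\]
By Tonelli's theorem, $S_\omega(\bbP,\bbQ)=d_\omega(\bbP,\bbQ)+S_\omega(\bbQ,\bbQ)$. So $S_\omega$ is strictly proper and $K$-metric, with divergence $d_\omega$, on any class on which its expected scores are finite. By Equation \ref{eq:finite}, it is bounded on the distributions on $[0,1]^m$.

The quantity $D_r$ is unchanged if the same rigid motion is applied to both arguments, or if both arguments and $r$ are scaled by the same factor. For $\omega(r)=r^{\beta-1}$, this gives the three invariance properties, and it shows that $d_\omega(\delta_y,\delta_z)$ is a positive multiple of $\|y-z\|^\beta$. By Equation \ref{eq:finite}, expected scores are finite under the stated moment condition. For $K=1$, we have $b(u,v)=(u-v)^2/2$, and expanding the square gives
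\[
S_\omega(\bbP,y)=\int d_\omega(\delta_z,\delta_y)\D\bbP(z)-\frac12\iint d_\omega(\delta_z,\delta_{z'})\D\bbP(z)\D\bbP(z'),
\]
a multiple of the energy score.

\emph{Part 2.}
All distributions are now supported on $[0,1]^m$, we write $g_r=\phi_r*\bbG$, and $C_1,C_2,\dots$ depend only on $m$ and $K$. We first show that
\begin{equation}\label{eq:upperKL}
d_\omega(\bbQ,\bbG)\le C_1A_\omega\KL(\bbG\|\bbQ).
\end{equation}
Equation \ref{eq:DKL} and the data processing inequality give $D_r(\bbQ,\bbG)\le\KL(\bbG\|\bbQ)$ for all $r$. For $r\ge1$ and $y$ in the cube, $|\log(\phi_r(x-y)/\phi_r(x))|\le\ell:=(\sqrt m\|x\|/r+m)/r$. Hence $q_r\ge e^{-\ell}\phi_r$ and $|g_r-q_r|\le2\ell e^\ell\phi_r\,\TV(\bbG,\bbQ)$. Substituting $x=rz$, we find
\[
D_r(\bbQ,\bbG)\le\chi^2(g_r\|q_r)\le4\,\TV(\bbG,\bbQ)^2\int\ell^2e^{3\ell}\phi_r\D x\le C_2r^{-2}\KL(\bbG\|\bbQ).
\]
This proves Equation \ref{eq:upperKL}.

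Next we bound $W$ by a continuous version of the usual multiscale argument \citep[see for example][]{WeedBach}. Let $f$ be $1$-Lipschitz on the cube with $f(0)=0$. Extend it to a $1$-Lipschitz function on $\bbR^m$ and truncate the extension at $\pm\max(0,2\sqrt m-\|x\|)$. The result is $1$-Lipschitz, agrees with $f$ on the cube and vanishes outside a fixed ball. Young's convolution inequality, with one or both derivatives placed on $\phi_r$, gives $\|\Delta(f*\phi_r)\|_{2/a}\le C_3\min(r^{-1},r^{-2})$, where $\Delta$ is the Laplacian. The function $\psi(r)=\int f*\phi_{\sqrt2r}\D(\bbP-\bbG)$ tends to $0$ as $r\to\infty$, and $|\psi(\delta)-\int f\D(\bbP-\bbG)|\le2\sqrt{2m}\,\delta$ for $\delta>0$. By the heat equation and part 3 of Lemma \ref{lem:b},
\[
|\psi'(r)|=2r\Big|\int\Delta(f*\phi_r)\,(p_r-g_r)\D x\Big|\le C_4\min(1,r^{-1})\,r^{-ma/2}D_r(\bbP,\bbG)^{1/2}.
\]
Integrate over $r\ge\delta$, apply the Cauchy--Schwarz inequality and take the supremum over $f$. By Kantorovich--Rubinstein duality,
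\begin{equation}\label{eq:lowerW}
W(\bbP,\bbG)\le2\sqrt{2m}\,\delta+C_4\sqrt{B_\omega\,d_\omega(\bbP,\bbG)},\qquad B_\omega=\int_\delta^\infty\frac{\min(1,r^{-2})}{r^{ma}\omega(r)}\D r.
\end{equation}

Fix $\delta=\eps/(8\sqrt{2m})$. Suppose that $W(\bbP,\bbQ)\ge\eps$ and $d_\omega(\bbP,\bbG)\le d_\omega(\bbQ,\bbG)$. Applying Equation \ref{eq:lowerW} to both $\bbP$ and $\bbQ$, and then Equation \ref{eq:upperKL}, gives $\eps\le\eps/2+2C_4(C_1A_\omega B_\omega\KL(\bbG\|\bbQ))^{1/2}$. By Lemma \ref{lem:chernoff},
\begin{equation}\label{eq:general}
I_{S_\omega}(\eps)\ge\frac{\eps^2}{C_5A_\omega B_\omega}.
\end{equation}
For $\omega(r)=r^{\beta-1}$, $A_\omega$ is a constant and $B_\omega=\int_\delta^\infty r^{1-\kappa}\min(1,r^{-2})\D r$. This is of order $1$, $\log(1/\eps)$ or $\eps^{2-\kappa}$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
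Equation \ref{eq:cube-lower} shows that no $K$-symmetric rule does better than stated. Since $n_S(\eps)\le\lceil\log4/I_S(\eps)\rceil$, it remains to find $K$-metric rules with the stated error exponents. If $K>m/2$, use Theorem \ref{thm:family} with $\beta=1-m/(2K)$. If $K\le m/2$, let $\delta=\eps/(8\sqrt{2m})$ and $\omega(r)=r^{-ma/2}\mathbf 1\{r\ge\delta\}$. Then
\[
A_\omega=B_\omega=\int_\delta^\infty r^{-ma/2}\min(1,r^{-2})\D r,
\]
which is of order $\eps^{1-ma/2}$ if $K<m/2$ and of order $\log(1/\eps)$ if $K=m/2$. Equation \ref{eq:general} bounds $I_{S_\omega}(\eps)$ below by a constant multiple of $\eps^{m/K}$ and of $\eps^2/\log^2(1/\eps)$, respectively.
\end{proof}

\end{document}
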